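# Synergy or invariance: the limits of joint feature importance

Claude

*Autonomous unpublished manuscript*

## Abstract

A measure of joint feature importance divides a prediction among sets of features, according to what each set contributes as a block. We determine how much such a measure can reveal about a model. If it is anonymous and independent of irrelevant features, then it cannot distinguish AND from OR, and on models with pairwise interactions it is a function of the ordinary Shapley values. This holds at every order of explanation, without linearity or continuity. The joint Shapley value of Harris, Pymar and Rowat gives up that independence, and we prove that it lies at the opposite extreme. At full order it determines the game up to one explicit direction, the least that any linear measure can lose. At fixed order, as irrelevant features are added, its normalised values converge to leave-out scores and generalised Shapley values.

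## 1 Introduction

*Cooperative game theory* describes a set of agents $N=\{1,\dots,n\}$ by a game, a function $v:2^N\to\mathbb R$ with $v(\varnothing)=0$. In *explainable AI*, the agents are features and $v(S)$ is the change in a prediction when the features in $S$ are revealed (Štrumbelj & Kononenko, 2014; Lundberg & Lee, 2017). We write $s=|S|$, $t=|T|$ and so on, and drop the braces around small sets. The contribution of a set $T$, joining as a block, is

$$D_Tv(S)=v(S\cup T)-v(S),\qquad S\subseteq N\setminus T.$$

The value $\psi_i(v)$ of Shapley (1953) is an average of $D_iv$. Harris et al. (2022) extend it to all sets up to an *order of explanation* $k$. With $K(m)=\sum_{t=1}^k\binom mt$, their *joint Shapley value* is

$$\phi^J_T(v)=\sum_{S\subseteq N\setminus T}q_s\,D_Tv(S),\qquad q_0=\frac1{K(n)},\quad q_r=\frac{\sum_{s=\max(r-k,0)}^{r-1}\binom rs q_s}{K(n-r)}. \tag{1}$$

These values sum to $v(N)$.

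The reason to value sets is to learn what individual values miss. Harris et al. suggest using joint values to probe a model's structure, and moving from $k=1$ to $k=2$ to find pairwise effects. We ask what their value, or any other of its kind, can reveal.

To illustrate, take two features that are both needed (AND, or synergy), and two of which either suffices (OR, or redundancy). The joint Shapley values of these two models are identical. Now give each model a third feature, which it ignores. The joint Shapley values become different.

Our first result is that this is unavoidable. An efficient, anonymous measure based on block contributions can separate synergy from redundancy only by depending on irrelevant features (Theorem 1). Otherwise it retains at most $2^{n-1}$ of a game's $2^n-1$ dimensions. For positive linear measures of bounded order that give each set size a non-vanishing share of the credit, this remains true when the axioms are imposed only on large models (Theorem 2).

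Our second result is that the joint Shapley value gains as much from this dependence as is possible. At full order it retains $2^n-2$ dimensions. At any order $k\ge2$, after adding $k$ irrelevant features, it identifies every game whose interactions have order at most $k$ (Theorem 3). We also find its limit as irrelevant features accumulate (Theorem 4).

The closest work is that of Marichal & Mathonet (2014). They show that the Banzhaf influence index of sets retains half of a game, while its generic weighted versions retain all of it. Neither these indices, nor the generalised Shapley value (Marichal et al., 2007), nor the Union Shapley value (Kępczyński & Skibski, 2025) divides $v(N)$ among sets. Here the loss of half of the game is derived from axioms, and efficiency is essential to it.

For individual features, the self-duality of Shapley's value is classical. Fumagalli et al. (2026) use it for estimation, and Fried (2026) studies the games invisible to all semivalues. Interaction indices (Grabisch & Roubens, 1999; Sundararajan et al., 2020) do separate AND from OR, because they look inside a set. Aghilar et al. (2026) exhibit a different limitation of particular interaction indices on a three-feature example.

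Section 2 states the axioms. Section 3 gives the impossibility theorems, and Section 4 treats the joint Shapley value. Section 5 presents examples and Section 6 concludes. Proofs are in the appendices.

## 2 Extending the joint axioms

An *index* $\phi$ assigns a real number $\phi_T(v)$ to every game $v$ on $N$ and every non-empty $T\subseteq N$. Unless stated otherwise, it does so for every $n\ge1$. It has *order* $k$ if $\phi_T=0$ whenever $t>k$.

Agent $i$ is *null* if $D_iv=0$. Adding a null agent $n+1$ turns $v$ into the game $v^+(S)=v(S\cap N)$. Let $u_A(S)$ be $1$ if $A\subseteq S$ and $0$ otherwise. Every game has a unique expansion $v=\sum_{A\ne\varnothing}m_Au_A$. It is *$k$-additive* if its *dividends* $m_A$ vanish for $|A|>k$.

The *dual* and the *self-dual part* of $v$ are

$$v^*(S)=v(N)-v(N\setminus S),\qquad v^\circ=\tfrac12(v+v^*).$$

Thus $u_A$ is the AND of the agents in $A$, and $u_A^*$ is their OR.

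Three axioms come from Harris et al.:

- **JLI** *joint linearity*: $\phi(v)$ is linear in $v$.
- **JEF** *joint efficiency*: $\sum_{T\neq\varnothing}\phi_T(v)=v(N)$.
- **JAN** *joint anonymity*: $\phi_{\sigma(T)}(\sigma v)=\phi_T(v)$ for every permutation $\sigma$ of $N$, where $\sigma v(\sigma(S))=v(S)$.

The next two say that a set is judged by what it contributes as a block:

- **JMA** *joint marginality*: if $D_Tv=D_Tw$, then $\phi_T(v)=\phi_T(w)$.
- **JPO** *joint positivity*: if $D_Tv\ge0$, then $\phi_T(v)\ge0$.

Axiom JMA is the marginality of Young (1985), applied to sets. Under JLI it is equivalent to the joint null axiom of Harris et al., and it follows from JPO. The joint Shapley value satisfies all five axioms.

The last two concern irrelevant features:

- **JIF** *independence of irrelevant features*: if $\phi_T(v)=\phi_T(w)$ for all $T\subseteq N$, then $\phi_T(v^+)=\phi_T(w^+)$ for all $T\subseteq N$.
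- **JSI** *sign invariance*: $\phi_T(v^+)$ has the same sign ($+$, $-$ or $0$) as $\phi_T(v)$, for all $T\subseteq N$.

Under JLI, axiom JSI implies JIF. Both are weaker than the null player out property of Derks & Haller (1999), which would require $\phi_T(v^+)=\phi_T(v)$. Axiom JIF lets the old values change in any way that can be computed from the old explanation. It imposes no condition on sets that contain the new feature.

## 3 Invariant joint values

**Theorem 1.** *If $\phi$ satisfies JEF, JAN, JMA and JIF, then*

$$\phi(v)=\phi(v^\circ)=\phi(v^*)$$

*for every game $v$. In particular, there are functions $h_{n,t}$ such that every 2-additive game has*

$$\phi_T(v)=h_{n,t}\Big(\sum_{i\in T}\psi_i(v)\Big).$$

The self-dual games form a space of dimension $2^{n-1}$, and all of it can be retained. The index

$$\phi_T(v)=2^{-n}\,[v(T)+v(N)-v(N\setminus T)]=2^{1-n}v^\circ(T) \tag{2}$$

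satisfies all seven axioms and determines $v^\circ$.

None of the four hypotheses can be dropped. Each of the following separates AND from OR and violates only the hypothesis named:

- the leave-out scores $\phi^{LO}_T(v)=v(N)-v(N\setminus T)$ (JEF);
- the singletons' contributions in the fixed order $1,\dots,n$, with zero for larger sets (JAN);
- the dividends (JMA);
- the joint Shapley value with $k=2$ (JIF).

The proof shows that an index is determined by its treatment of irrelevant features.

**Lemma 1.** *Fix $n$, and let $\phi$ and $\phi'$ satisfy JEF, JAN and JMA. If $\phi_T(v)=\phi'_T(v)$ whenever some agent outside $T$ is null in $v$, then $\phi=\phi'$.*

To construct indices, let $\chi_R(S)=(-1)^{|R\setminus S|}$. These functions form a basis of the set functions. For $R\neq\varnothing$, we regard $\chi_R$ as a game by subtracting $\chi_R(\varnothing)$. Given numbers $M_t(0),M_t(1),\dots$, let $F_t$ be the linear functional with $F_t(\chi_A)=M_t(|A|)$, and put

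$$\Gamma_t(n,r)=\sum_{\substack{j\le\min(t,r)\\ j\text{ odd}}}\binom rj\binom{n-r}{t-j}M_t(r-j).$$

**Lemma 2.** *For any constants $c_{n,t}$, the index $\phi_T(v)=c_{n,t}F_t(D_Tv)$ satisfies JLI, JAN and JMA. It satisfies JEF on $n$ agents if and only if, for $r=1,\dots,n$,*

$$\sum_tc_{n,t}\,\Gamma_t(n,r)=\begin{cases}1&r\text{ odd},\\0&r\text{ even}.\end{cases} \tag{3}$$

Together, the two lemmas classify the indices that respond to an irrelevant feature by rescaling.

**Proposition 1.** *For every array of non-zero reals $(\lambda_{n,t})_{1\le t\le n}$, exactly one index satisfies JEF, JAN, JMA and $\phi_T(v^+)=\lambda_{n,t}\phi_T(v)$ for all $T\subseteq N$. It is linear.*

Taking $\lambda\equiv1$ gives Shapley's value, with zero for larger sets. Taking $\lambda\equiv\frac12$ gives (2).

Theorem 1 is proved by induction from $n=1$. One might therefore hope to escape it by imposing the axioms only on models with many features. To address this, define the *share* $\rho_{n,t}=\sum_{|T|=t}\phi_T(u_1)$, the credit that sets of size $t$ receive when a single feature matters.

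**Theorem 2.** *Fix $k$ and $n_0\ge k$. Let $\phi$ be an index of order $k$, defined only for $n\ge n_0$, that satisfies JLI, JEF, JAN, JPO and JSI. If $\inf_n\rho_{n,t}>0$ for $t=1,\dots,k$, then $\phi(v)=\phi(v^\circ)=\phi(v^*)$ for every game. Such indices exist for every $k$, once $n_0$ is large enough.*

Here the $M_t$ are the moments of probability measures on $[-1,1]$. We turn (3) into a system of differential equations for the odd parts of these measures, and show that its only solution is zero.

## 4 Joint Shapley values

Define the game

$$g(S)=2^{n-s}-1\quad(S\neq\varnothing),\qquad g(\varnothing)=0.$$

**Theorem 3.** *Let $n\ge2$.*

*(a) For $k\in\{n-1,n\}$, we have $\phi^J(v)=\phi^J(w)$ if and only if $v-w$ is a multiple of $g$. No index satisfying JLI, JEF and JMA is injective.*

*(b) For $k\geq2$, let $v$ and $w$ be $k$-additive games with $k$ null agents in common. If their joint Shapley values of order $k$ agree, then $v=w$.*

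By (a), the full-order values and the worth of any one proper non-empty coalition determine the game. Since $g$ has no null agent, the full-order values of $v^+$ determine $v$ on their own. They therefore determine every interaction index of $v$.

The proof of (a) is arithmetic.

**Lemma 3.** *Let $k=n\ge2$, and suppose that some prime divides $2^n-1$ but no $2^i-1$ with $1\le i<n$. Then $\phi^J$ has rank at least $2^n-2$.*

Such a prime exists for every $n\ge2$ except $n=6$ (Bang, 1886; Zsigmondy, 1892). Appendix C treats $n=6$ directly.

Part (b) uses the arrival process of Harris et al., recalled in Appendix A, in which large sets tend to come early.

**Lemma 4.** *Let $k\ge2$, and let $T,J\subseteq N$ be disjoint with $t=k$ and $|J|=j\geq 1$. Let $\alpha_j$ be the probability that $T$ arrives as a block and all of $J$ arrives later. Let $\beta_j$ be the probability that $T$ arrives as a block and all of $J$ arrives earlier. Then $\alpha_j>\beta_j$.*

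Finally, we describe the values when $n$ is much larger than $k$. Let $\bar\phi_T=\phi^J_T/\sum_{S\subseteq N\setminus T}q_s$, the mean contribution of $T$ given that it arrives as a block. The generalised Shapley value is

$$\phi^{GS}_T(v)=\sum_{S\subseteq N\setminus T}\frac{s!\,(n-s-t)!}{(n-t+1)!}\,D_Tv(S).$$

**Theorem 4.** *Fix $k\ge2$, a game $v$, and a set $T$ of its agents with $1\le t\le k$. Let $v_n$ be the game on $n$ agents obtained by adding null agents to $v$. As $n\to\infty$,*

$$\bar\phi_T(v_n)=\begin{cases}\phi^{GS}_T(v)+(k-1)\big[\phi^{GS}_T(v)-\phi^{LO}_T(v)\big]\dfrac{\log n}{n}+O(1/n)&t=k,\\[4pt] \phi^{LO}_T(v)+O(1/\log n)&t=k-1,\\[2pt] \phi^{LO}_T(v)+O(n^{-1}\log n)&t\le k-2.\end{cases}$$

Thus raising $k$ changes what the smaller sets' values measure. At $k=1$, a feature receives its Shapley value. At any $k\ge2$, its normalised value tends to its leave-one-out score.

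## 5 Examples

### 5.1 Game theoretical

Table 1 compares three games in which only agents 1 and 2 matter. They have the same self-dual part, so no index covered by Theorem 1 or 2 separates them. The joint Shapley value does so once a null agent is present.

**Table 1: Joint Shapley values with $k=2$.** The last column omits terms of order $1/n$.

| Game | $n=2$: $\phi^J_1,\ \phi^J_{12}$ | $n=3$: $\phi^J_1,\ \phi^J_{12},\ \phi^J_{13}$ | $\lim\bar\phi_1$ | $\bar\phi_{13}$ for large $n$ |
|---|---|---|---|---|
| AND, $u_{12}$ | $\frac13,\ \frac13$ | $\frac6{18},\ \frac4{18},\ \frac1{18}$ | $1$ | $\frac12-\frac{\log n}{2n}$ |
| Mean, $u_{12}^\circ$ | $\frac13,\ \frac13$ | $\frac5{18},\ \frac4{18},\ \frac2{18}$ | $\frac12$ | $\frac12$ |
| OR, $u_{12}^*$ | $\frac13,\ \frac13$ | $\frac4{18},\ \frac4{18},\ \frac3{18}$ | $0$ | $\frac12+\frac{\log n}{2n}$ |

The same dependence can reverse signs. For $v=5u_1-9u_{12}$ and $k=2$, agent 1 has value $1/3$ when $n=2$. After one null agent is added, its value is $-2/9$.

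### 5.2 The AI/ML attribution problem

For a model $f$, an instance $\boldsymbol x$ and a random baseline $\boldsymbol z$, let $v(S)=\mathbb E[f(\boldsymbol x_S,\boldsymbol z_{N\setminus S})-f(\boldsymbol z)]$. A feature that $f$ ignores is null. If $f$ is a sum of functions of at most two features each, then $v$ is 2-additive. For such a model, an index covered by Theorem 1 adds nothing to the Shapley values, whatever its order.

For the joint Shapley value with $k=2$, put $\kappa_n=1-2\bar\phi_{13}(u_{12})$. By Theorem 4, $\kappa_n=(\log n+O(1))/n$. Evaluating both sides on the games $u_A$ with $|A|\le2$ shows that every 2-additive game satisfies

$$\bar\phi_{ij}(v)=\psi_i(v)+\psi_j(v)-\frac{\kappa_n}2\sum_{l\ne i,j}(m_{il}+m_{jl}).$$

A pair's own interaction $m_{ij}$ thus enters its value only through the two Shapley values. It can be recovered by comparison with a null feature $l$:

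$$\bar\phi_{ij}(v)-\bar\phi_{il}(v)-\bar\phi_{jl}(v)=\kappa_n\,m_{ij}.$$

With the 1004 features of the movie review application in Harris et al., the leading term of $\kappa_n$ is about $0.007$.

## 6 Conclusions

An efficient, anonymous measure of joint importance must either depend on irrelevant features or confuse synergy with redundancy. The joint Shapley value takes the first course, and at full order it loses only one dimension of the game. Appendix D shows that it satisfies a different form of invariance at full order, and that at bounded order this form leaves only Shapley's value.

We do not know whether the condition on shares in Theorem 2 can be removed, or whether Theorem 3(b) holds without null agents for all $k<n$. Theorem 3 concerns exact values, and the stability of recovery from sampled values remains to be studied.

## 7 Ethics statement

This work is theoretical and uses no data. It shows that an attribution's sign can depend on features that a model ignores, which matters when attributions are used in audits.

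## 8 Reproducibility statement

All proofs appear below. The exact entries of Table 1 follow from (1), and the calculation in Appendix C can be checked by hand.

## A Arrival orders

Suppose that agents arrive in blocks. When $m$ agents are absent, the next block is uniform among their $K(m)$ non-empty subsets of size at most $k$. Harris et al. (2022, Appendix A) show that, for disjoint $S$ and $T$ with $1\le t\le k$, the weight $q_s$ is the probability that $T$ arrives as a block when exactly $S$ is present.

A complete sequence of blocks $(B_1,\dots,B_l)$ has probability

$$\prod_{i=1}^l\frac1{K(|B_i|+\dots+|B_l|)}. \tag{4}$$

When $k=n$, the process can be run by letting every absent agent toss a fair coin in each round and arrive on heads. Rounds with no arrivals are discarded. Summing over the round in which $T$ arrives gives

$$q_s=\sum_{\xi\in\{1/2,\,1/4,\,\dots\}}(1-2\xi)^s\xi^{n-s}=\sum_{j=0}^s\binom sj\frac{(-2)^{s-j}}{2^{n-j}-1},\qquad 0\le s<n. \tag{5}$$

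The last expression appears in Harris et al.

## B Proofs

**Proof of Lemma 1.** Put $\delta=\phi-\phi'$. It satisfies JAN and JMA, and $\sum_T\delta_T(v)=0$. We use downward induction on $t$. Fix $t\in\{1,\dots,n\}$ and suppose that $\delta$ vanishes on all sets of size greater than $t$.

Fix $Z$ with $|Z|=t-1$, put $R=N\setminus Z$, and let $v$ be a game in which every agent of $Z$ is null. If $T\not\supseteq Z$, there is a null agent outside $T$, so $\delta_T(v)=0$. If $Z\ne\varnothing$, then $\delta_Z(v)=\delta_Z(0)$ by JMA, and this is zero because every agent is null in the zero game. Hence

$$\sum_{i\in R}\delta_{Z\cup i}(v)=0. \tag{6}$$

We show that every term vanishes, by the induction of Young (1985) on the number of non-zero dividends of $v$. All sets $A$ with $m_A\neq0$ lie in $R$. Let $C$ be their intersection, with $C=R$ if there are none.

If $i\in R\setminus C$, some such $A$ is disjoint from $Z\cup i$. Deleting $m_Au_A$ leaves $D_{Z\cup i}v$ unchanged, so $\delta_{Z\cup i}(v)=0$ by JMA and induction. Transposing two members of $C$ fixes $v$ and $Z$. The terms with $i\in C$ are therefore equal by JAN, and zero by (6).

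Now let $v$ be arbitrary and $T=Z\cup i$ with $i\in R$. Define $w(S)=D_Tv(S\setminus T)$ if $i\in S$, and $w(S)=0$ otherwise. Every agent of $Z$ is null in $w$, and $D_Tw=D_Tv$. Thus $\delta_T(v)=\delta_T(w)=0$. ∎

**Proof of Theorem 1.** Define $\phi'(v)=\phi(v^\circ)$. The map $v\mapsto v^\circ$ preserves $v(N)$ and commutes with permutations. Also,

$$D_Tv^\circ(S)=\tfrac12\big[D_Tv(S)+D_Tv\big(N\setminus(S\cup T)\big)\big].$$

So $\phi'$ satisfies JEF, JAN and JMA.

We prove that $\phi=\phi'$ by induction on $n$. For $n=1$, we have $v^\circ=v$. Suppose that $\phi(v)=\phi(v^\circ)$ for all games on $n$ agents. Since $(v^\circ)^+=(v^+)^\circ$, axiom JIF gives $\phi_T(v^+)=\phi'_T(v^+)$ for all $T\subseteq N$. By JAN, the two indices then agree on $n+1$ agents whenever some agent outside $T$ is null. Lemma 1 completes the induction. As $(v^*)^\circ=v^\circ$, we also have $\phi(v^*)=\phi(v)$.

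Finally, $u_i^\circ=u_i$ and $u_{ij}^\circ=(u_i+u_j)/2$. A 2-additive game therefore has $v^\circ=\sum_i\psi_i(v)u_i$, and $D_Tv^\circ$ is the constant $\sum_{i\in T}\psi_i(v)$. By JMA and JAN, $\phi_T(v^\circ)$ depends only on this constant, $n$ and $t$. ∎

**Proof of Lemma 2.** The first statement is immediate. The function $D_T\chi_R$ equals $2\chi_{R\setminus T}$ if $|R\cap T|$ is odd, and zero otherwise. There are $\binom rj\binom{n-r}{t-j}$ sets of size $t$ that meet $R$ in $j$ agents. Hence $\sum_T\phi_T(\chi_R)=2\sum_tc_{n,t}\Gamma_t(n,r)$. Axiom JEF requires this to equal $\chi_R(N)-\chi_R(\varnothing)=1-(-1)^r$, and these games form a basis. ∎

**Proof of Proposition 1.** Axiom JEF fixes the index for $n=1$. Uniqueness then follows by induction from JAN and Lemma 1.

For existence, let $c_{t,t}=1$ and $c_{n+1,t}=\lambda_{n,t}c_{n,t}$. In (3), the coefficient of $M_{n-r+1}(r-1)$ is $r\,c_{n,n-r+1}\ne0$. Every other unknown in that equation is either $M_t(r-1)$ with $t\le n-r$, or $M_t(l)$ with $l<r-1$. The equations can therefore be solved by induction on $r$ and, for each $r$, on $n\ge r$. Lemma 2 gives the required index. ∎

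**Proof of Theorem 2.** The first three steps prove self-duality, and the fourth proves existence.

*Step 1: representation by measures.* This follows the approach of Dubey et al. (1981) to semivalues. Every function on the subsets of $N\setminus T$ equals $D_Tv$ for some game $v$. By JLI, JPO and JAN,

$$\phi_T(v)=c_{n,t}\,\mathbb E[D_Tv(\mathcal S)],$$

where $\mathcal S$ is an exchangeable random subset of $N\setminus T$ and $c_{n,t}=\rho_{n,t}/\binom{n-1}{t-1}>0$.

By JSI, the functionals $v\mapsto\phi_T(v)$ and $v\mapsto\phi_T(v^+)$ have the same kernel, so they are proportional. Evaluating at $u_i$ with $i\in T$ shows that the factor is $c_{n+1,t}/c_{n,t}$. The laws of $\mathcal S$ are thus consistent as $n$ grows.

By de Finetti's theorem, there is a probability measure $\mu_t$ on $[-1,1]$, independent of $n$, that generates $\mathcal S$ as follows: draw $z$ from $\mu_t$, then include each agent independently with probability $(1+z)/2$. So $\phi$ has the form in Lemma 2, with $M_t(l)=\int z^l\,d\mu_t$.

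As games, $\chi_R^*=(-1)^{r+1}\chi_R$, so $v-v^\circ$ is a combination of the $\chi_R$ with $r$ even. For these, $\phi_T(\chi_R)$ is a multiple of an odd moment of $\mu_t$. It suffices to show that all odd moments vanish.

*Step 2: a polynomial identity.* Regard $\Gamma_t(x,r)$ as a polynomial in $x$. Over the field of rational functions, consider the equations

$$\sum_{t=1}^kb_t(x)\,\frac{\Gamma_t(x,r)}{\binom{x-1}{t-1}}=0,\qquad r=2,4,6,\dots \tag{7}$$

Let their solution space have dimension $d$, and choose $k-d$ independent equations. For all large integers $n$, these remain independent at $x=n$. By (3), the vector $\rho_n=(\rho_{n,t})_{t\le k}$ satisfies them there. In particular, $d\ge1$.

Take a basis of the solution space and a non-zero $d\times d$ minor of largest degree, in coordinates $t_1,\dots,t_d$. Change basis so that the corresponding submatrix is the identity. By Cramer's rule, the new basis vectors $b^1,\dots,b^d$ have finite limits as $x\to\infty$. For large $n$, their values at $n$ form a basis of the solutions of the chosen equations at $x=n$. Therefore

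$$\rho_n=\sum_{l=1}^d\rho_{n,t_l}\,b^l(n).$$

The shares are positive and sum to one, so $\rho_n$ converges to some $\gamma$ along a subsequence. By hypothesis, every $\gamma_t$ is positive. Then $b=\sum_l\gamma_{t_l}b^l$ solves (7) and tends to $\gamma$ as $x\to\infty$. Hence $b_t(x)/\binom{x-1}{t-1}$ has degree exactly $1-t$.

Clearing denominators gives an integer $e\ge k$ and polynomials $P_t$, of degree exactly $e-t$, such that

$$\sum_{t=1}^k\ \sum_{\substack{j\le t\\ j\text{ odd}}}P_t(x)\binom rj\binom{x-r}{t-j}M_t(r-j)=0 \tag{8}$$

identically in $x$, for every even $r\ge2k$.

*Step 3: a differential system.* Let $\pi_t\neq0$ be the leading coefficient of $P_t$. The factor multiplying $M_t(r-j)$ in (8) is a polynomial in $(x,r)$ of total degree $e$. Its part of top degree is

$$\frac{\pi_t\,x^{e-t}\,r^j(x-r)^{t-j}}{j!\,(t-j)!}.$$

For $i=1,\dots,k$, take the coefficient of $x^{e-i}$ in (8) and multiply it by $r^{k-i}$. This gives

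$$\sum_{t,j}Q_{itj}(r)\,M_t(r-j)=0, \tag{9}$$

where each $Q_{itj}$ is a polynomial of degree at most $k$. Its coefficient of $r^k$ is zero if $t<i$. If $t=i$, that coefficient is $(-1)^{i-1}\pi_i/(j!\,(i-j)!)$, because $j$ is odd.

Consider the signed measure $E\mapsto\mu_t(E)-\mu_t(-E)$ on $(0,1]$, and let $\nu_t$ be its image under $y=\log z$. Then $\nu_t$ is a finite signed measure on $\mathbb R$ that vanishes on $(0,\infty)$. For odd $l$, we have $M_t(l)=\int\exp(ly)\,d\nu_t$. Writing $\partial=d/dy$, equation (9) says that

$$\sum_{t,j}\int\exp(-jy)\,\big(Q_{itj}(\partial)f\big)(y)\,d\nu_t(y)=0 \tag{10}$$

whenever $f(y)=\exp(2ky)\,H(\exp(2y))$ for a polynomial $H$.

On $y\le0$, each integrand is bounded by a constant times the $C^k[0,1]$ norm of $H$. Polynomials are dense in $C^k[0,1]$, so (10) extends to every $H$ in that space. In particular, it holds for every smooth, compactly supported $f$. Thus, as distributions on $\mathbb R$,

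$$\sum_{t,j}Q_{itj}(-\partial)\big[\exp(-jy)\,\nu_t\big]=0,\qquad i=1,\dots,k.$$

This is a linear system of order $k$ with smooth coefficients. The matrix multiplying the $k$th derivatives is triangular, and its $i$th diagonal entry is

$$\pm\,\pi_i\sum_{\substack{j\le i\\ j\text{ odd}}}\frac{\exp(-jy)}{j!\,(i-j)!},$$

which never vanishes. The vector $Y=(\partial^l\nu_t)_{l<k,\,t\le k}$ therefore satisfies $Y'=C(y)Y$ for a smooth matrix $C$. If $W$ is a fundamental matrix of this system, then $(W^{-1}Y)'=0$, so $W^{-1}Y$ is constant. Since $Y$ vanishes on $(0,\infty)$, it vanishes everywhere. Hence every $\nu_t$ is zero, and so is every odd moment.

*Step 4: existence.* Let $w_t(z)=z^2(1-z^2)^{t-1}$ for $t<k$, and $w_k(z)=(1-z^2)^{k-1}$. These polynomials are non-negative on $[-1,1]$ and sum to $1$. They form a basis of the even polynomials of degree at most $2k-2$.

Put $M_t(l)=\int_{-1}^1z^lw_t\,dz$. For any positive $c_{n,1},\dots,c_{n,k}$, the index in Lemma 2 satisfies JPO and JSI, and (3) holds for even $r$.

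Let $\theta=z\,d/dz$. If a polynomial $h$ vanishes at $\pm1$, integration by parts gives $(n-r)\int z^{r-1}h\,dz=\int z^{r-1}(n+\theta)h\,dz$. Also, $\binom rjz^{r-j}$ is the $(j-1)$th derivative of $rz^{r-1}/j!$. Since $w_t$ vanishes to order $t-1$ at $\pm1$, we may integrate by parts $t-1$ times without boundary terms:

$$\Gamma_t(n,r)=\int_{-1}^1rz^{r-1}W_{n,t}(z)\,dz,\qquad W_{n,t}=\sum_{\substack{j\le t\\ j\text{ odd}}}\frac1{j!}\binom{n+\theta}{t-j}w_t^{(j-1)}.$$

Each $W_{n,t}$ is an even polynomial of degree at most $2k-2$, and $W_{n,t}/\binom{n-1}{t-1}\to w_t$ as $n\to\infty$. For large $n$, there are therefore unique constants with $\sum_tc_{n,t}W_{n,t}=\frac12$, and they satisfy $\binom{n-1}{t-1}c_{n,t}\to\frac12$. They are eventually positive, and they give (3) for odd $r$. The shares converge to $\frac12\int_{-1}^1 w_t\,dz>0$. ∎

**Proof of Lemma 3.** Apply (1) to all set functions, and add a zero row for $T=\varnothing$. This gives a $2^n\times2^n$ matrix $\Phi$. Since $\Phi$ annihilates constants, its rank is the rank of $\phi^J$ on games.

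Let $p$ be the given prime. In (5), only the denominator with $j=0$ is divisible by $p$. So $(2^n-1)q_s$ is a rational number with denominator prime to $p$, and

$$(2^n-1)\,q_s\equiv(-2)^s\pmod p.$$

Modulo $p$, the matrix $(2^n-1)\Phi$ thus sends $v$ to

$$\Big(\sum_{S\subseteq N\setminus T}(-2)^sv(S\cup T)-\sum_{S\subseteq N\setminus T}(-2)^sv(S)\Big)_{T\subseteq N}.$$

Identifying sets with their indicator vectors, this map is $X^{\otimes n}-Y^{\otimes n}$, where

$$X=\begin{pmatrix}1&-2\\0&1\end{pmatrix},\qquad Y=\begin{pmatrix}1&-2\\1&0\end{pmatrix},\qquad X^{-1}Y=\begin{pmatrix}3&-2\\1&0\end{pmatrix}.$$

The last matrix has the distinct eigenvalues $1$ and $2$ in $\mathbb F_p$. Hence $I-(X^{-1}Y)^{\otimes n}$ is similar to a diagonal matrix in which $1-2^i$ occurs $\binom ni$ times, for $i=0,\dots,n$. By the choice of $p$, these entries vanish only for $i=0$ and $i=n$. The rank modulo $p$ is therefore $2^n-2$. A minor that is non-zero modulo $p$ is non-zero in $\mathbb Q$, which proves the lemma. ∎

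**Proof of Lemma 4.** Take a sequence of blocks counted by $\beta_j$. Exchange $T$ with the earliest block $B$ that meets $J$. The new sequence is counted by $\alpha_j$. This map is injective, because $B$ is now the latest block that meets $J$.

Since $|B|\le k=|T|$, no argument of $K$ in (4) increases. As $K$ is strictly increasing, the probability does not fall, and it rises if $|B|<k$. This happens, for example, when all blocks other than $T$ are singletons. ∎

**Proof of Theorem 3.** (a) Let $k=n$. By (5), for $T\neq\varnothing$,

$$\sum_{S\subseteq N\setminus T}q_s2^{n-s-t}=\sum_\xi\xi^t\sum_{S\subseteq N\setminus T}(1-2\xi)^s(2\xi)^{n-s-t}=\sum_\xi\xi^t=\frac1{2^t-1}.$$

Now $D_Tg(S)=(1-2^t)2^{n-s-t}$, with an additional term $2^n-1$ when $S=\varnothing$. Hence $\phi^J_T(g)=-1+(2^n-1)q_0=0$.

The space of games has dimension $2^n-1$. For $n\ne6$, Lemma 3 and the Bang–Zsigmondy theorem therefore show that $g$ spans the kernel. Appendix C shows the same for $n=6$.

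For $k=n-1$, the recursion in (1) differs from that for $k=n$ only in the value of $q_0$. So the values of the proper subsets of $N$ are those for $k=n$, multiplied by a common positive constant. If they all vanish, then $v(N)=0$ by JEF at order $n-1$. The full-order value of $N$, which is a multiple of $v(N)$, then vanishes too. The two kernels are thus equal.

Finally, JLI and JMA give $\phi_N(v)=c\,v(N)$ for a constant $c$. By JEF, $(1-c)\phi_N=c\sum_{T\ne N}\phi_T$. This is a non-trivial linear relation among the $2^n-1$ values, so $\phi$ is not injective.

(b) By linearity, it suffices to consider a non-zero $k$-additive game $v$ with a set $Z$ of $k$ null agents, and to show that $\phi^J(v)\ne0$. Let $J$ be a largest set with $m_J\ne0$, and put $j=|J|$. Then $j\le k$ and $J\cap Z=\varnothing$.

For each $L\subseteq J$, extend $L$ to a set $T_L$ of size $k$ using agents of $Z$. Let $\beta_0$ be the probability that a given set of size $k$ arrives as a block. For $A\subseteq N\setminus Z$,

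$$\phi^J_{T_L}(u_A)=\begin{cases}\beta_{|A\setminus L|}&A\cap L\ne\varnothing,\\0&\text{otherwise}.\end{cases}$$

If some $i\in J$ lies outside $A$, this does not depend on whether $i\in L$, so its alternating sum over $L$ vanishes. The only set containing $J$ with a non-zero dividend is $J$ itself. Hence

$$\sum_{L\subseteq J}(-1)^{j-|L|}\phi^J_{T_L}(v)=m_J\sum_{a=0}^{j-1}(-1)^a\binom ja\beta_a=m_J\big[\alpha_j-(-1)^j\beta_j\big],$$

by inclusion–exclusion. Lemma 4 shows that this is non-zero. ∎

**Proof of Theorem 4.** Implied constants depend only on $k$ and $v$. Let $h(m)\le1$ be the probability that exactly $m$ agents are absent at some step. Let $e_a(m)=h(m)\binom ma/K(m)$ be the probability that this happens and the next block has size $a$. Uniformly in $1\le m\le n$,

$$e_k(m)=h(m)+O(m^{-1}),\qquad e_{k-1}(m)=\frac{k\,h(m)}m+O(m^{-2}),\qquad e_a(m)=O(m^{-2})\quad(a\le k-2).$$

For any function $F$, summing its decrements along the process gives

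$$\sum_{a=1}^k\sum_{m=a}^ne_a(m)\,[F(m)-F(m-a)]=F(n)-F(0). \tag{11}$$

Take $F(m)=\sum_{i\le m}1/i$, for which $F(m)-F(m-a)=a/m+O(m^{-2})$. Then (11) gives $\sum_mk\,h(m)/m=\log n+O(1)$, and so

$$\sum_me_{k-1}(m)=\log n+O(1). \tag{12}$$

The process must visit some $m\in[k,2k-1]$. Hence $\sum_me_a(m)\ge1/K(2k-1)$ for every $a\le k$.

Let $G(y)$ be the mean of $D_Tv(S)$ when each agent outside $T$ is omitted from $S$ independently with probability $y$. This is a polynomial with $G(0)=\phi^{LO}_T(v)$. The beta integral gives $\int_0^1G=\phi^{GS}_T(v)$.

Suppose that $T$ arrives when $m$ agents are absent. The other $m-t$ absent agents then form a uniform subset of $N\setminus T$. Only a fixed number of agents matter, so sampling them without replacement rather than independently changes the mean by $O(1/n)$. The mean contribution of $T$ is thus $G(m/n)+O(1/n)$, uniformly in $m$. All blocks of size $t$ are equally likely, so

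$$\bar\phi_T(v_n)=\frac{\sum_me_t(m)\,G(m/n)}{\sum_me_t(m)}+O(1/n). \tag{13}$$

For $t<k$, write $G(m/n)=G(0)+O(m/n)$. The resulting error in the numerator is $O(1)$ if $t=k-1$, and $O(n^{-1}\log n)$ if $t\le k-2$. With (12) and the lower bound on the denominator, this proves those two cases.

For $t=k$, apply (11) to $F(m)=\int_0^mG(y/n)\,dy$. Here $F(m)-F(m-a)=aG(m/n)+O(1/n)$, and there are at most $n$ blocks. Blocks of size at most $k-2$ contribute $O(1)$. By (12), those of size $k-1$ contribute $(k-1)G(0)\log n+O(1)$. Therefore

$$k\sum_me_k(m)\,G(m/n)=n\int_0^1G-(k-1)\,G(0)\log n+O(1).$$

The same argument with $G\equiv1$ gives $k\sum_me_k(m)=n-(k-1)\log n+O(1)$. Substituting both into (13) completes the proof. ∎

## C Six agents

Let $n=k=6$. By (1), the weights are proportional to

$$(q_0,\dots,q_5)=(155,\ 5,\ 11,\ 29,\ 119,\ 1175),$$

and we use these integers below. By JAN, the kernel of $\phi^J$ is invariant under permutations.

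Suppose first that the kernel contains a game that is not symmetric. Choose a non-zero $v$ in the kernel that changes sign under each of $j$ disjoint transpositions, with $j$ as large as possible. Then $j\ge1$, and we may take the transpositions to be $(1\ 2),\dots,(2j-1\ \ 2j)$. If $\sigma$ transposes two of the other $m=6-2j$ agents, then $v-\sigma v=0$ by maximality.

It follows that $v$ vanishes unless a set contains exactly one agent from each of the $j$ pairs. It is determined by the worths $f_a$ of the sets consisting of $1,3,\dots,2j-1$ and $a$ of the other agents. Let $T$ be such a set, with $b$ other agents. The equation $\phi^J_T(v)=0$ reads

$$\sum_{a=0}^{m-b}\binom{m-b}a\big[q_af_{a+b}-(-1)^jq_{a+j}f_a\big]=0,\qquad b=0,\dots,m.$$

For $j=3,2,1$, the matrices of these systems are

$$(184),\qquad\begin{pmatrix}144&-48&-108\\-11&126&5\\-11&0&155\end{pmatrix},\qquad\begin{pmatrix}160&64&240&592&1294\\5&188&102&152&29\\5&22&184&10&11\\5&11&0&155&5\\5&0&0&0&155\end{pmatrix}.$$

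Each is non-singular modulo $7$, and hence non-singular:

- For the first, $184\equiv2$.
- For the second, the last two rows give $f_0\equiv f_2\equiv0$. The first row then gives $f_1\equiv0$.
- For the third, the last three rows give $f_4\equiv2f_0$, $f_3\equiv6f_0+3f_1$ and $f_2\equiv2f_0+2f_1$. The first two rows become $4f_0+3f_1\equiv0$ and $3f_0+f_1\equiv0$, so $f_0\equiv f_1\equiv0$.

Thus $v=0$, a contradiction.

Every game in the kernel is therefore symmetric, say $v(S)=f_s$ with $f_0=0$. After subtracting a multiple of $g$, we may assume that $f_5=0$. The equations for $t=6$ and $t=5$ give $f_6=0$ and $f_1=0$. Those for $t=4,3,2$ are then

$$-11f_2+155f_4=0,\qquad-33f_2+126f_3+15f_4=0,\qquad89f_2-96f_3-53f_4=0.$$

Modulo $7$, the first two force $f_2\equiv f_4\equiv0$, and the third forces $f_3\equiv0$. This system is also non-singular, so $g$ spans the kernel. ∎

## D Pooled invariance

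A different response to an irrelevant feature is to return the credit of each set containing it to the rest of that set:

- **JPI** *pooled invariance*: $\phi_T(v)=\phi_T(v^+)+\phi_{T\cup\{n+1\}}(v^+)$ for all non-empty $T\subseteq N$.

The full-order joint Shapley value satisfies JPI, since ignoring one agent's coins in Appendix A leaves the process for the others unchanged. At bounded order, this axiom excludes joint credit altogether.

**Proposition 2.** *Let $\phi$ be an index of fixed order $k$, defined for $n\ge n_0\ge k$, that satisfies JLI, JEF, JAN, JPO and JPI. Then $\phi_i=\psi_i$, and $\phi_T=0$ whenever $t\ge2$.*

**Proof.** As in Step 1 of the proof of Theorem 2, $\phi_T(v)$ is a combination of the $D_Tv(S)$ with non-negative weights. Let $c_{n,t}$ be their sum. Applying JPI to $u_i$ with $i\in T$ gives $c_{n,t}=c_{n+1,t}+c_{n+1,t+1}$. Applying JEF to $u_i$ gives $\binom{n-1}{t-1}c_{n,t}\le1$.

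Suppose that $t\ge2$ and $c_{n,t+1}=0$ for all $n$, as is the case for $t=k$. Then $c_{n,t}$ does not depend on $n$, and the bound forces it to be zero. By downward induction, only singletons receive credit. Their values are linear, efficient and anonymous, and vanish for null agents. They are therefore Shapley's values. ∎
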